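# High-dimensional Sobolev tests on standardized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often divided by empirical scales before their directions are tested for uniformity. We determine the effect of standardizing the coordinates of a Gaussian sample, with no relation imposed between the diverging sample size and dimension. Up to a common rotation and scale, the standardized sample is contiguous to the original one, and the log-likelihood ratio is asymptotically $-T_2-1/2$, where $T_2$ is the normalized Bingham statistic. Thus (*i*) standardization shifts the Bingham statistic by one standard deviation, however large the sample is, and (*ii*) this accounts for its entire effect on invariant tests. We also show that the joint law of all the eigenvalues of a Gaussian sample correlation matrix is close in total variation to that of an explicit function of a Wishart matrix. This gives the Tracy–Widom law at every aspect ratio. For standardization in general blocks, we compute the shift of finite Sobolev statistics and apply it to a test of Gaussianity of the cosmic microwave background.

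## 1 Introduction

The Sobolev tests of Beran (1968) and Giné (1975) assess uniformity on a hypersphere through sums of functions of the pairwise angles. The tests of degrees one and two are those of Rayleigh and Bingham. Particular Sobolev tests have been studied in high dimensions by Paindaveine and Verdebout (2016), Cutting et al. (2017), and Jiang and Pham (2025). Ebner et al. (2025) proved a central limit theorem for the general class, valid at arbitrary growth rates of the sample size $n$ and the dimension $p$, and used it to test high-dimensional normality.

In their application, Ebner et al. (2025) divide groups of harmonic coefficients by their empirical root-mean-squares, arrange the results in an $n\times p$ matrix, and treat its entries as approximately independent and standard normal. The same approximation is made whenever the columns of a data matrix are standardized before a test. Each entry changes very little. What does this step do to the tests?

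Partial answers are available for standardized columns, because their Gram matrix is a sample correlation matrix $R$. When $p/n$ has a positive finite limit, $R$ shares with the sample covariance matrix $S$ its limiting spectral distribution (Jiang, 2004) and its Tracy–Widom fluctuations (Bao et al., 2012; Pillai and Yin, 2012). Its linear spectral statistics have different limits (Gao et al., 2017). For the trace of the square, the shift can already be seen by comparing Schott (2005) with Ledoit and Wolf (2002). Recent work treats the log-determinant (Zhao, 2026) and factor models (Zhou and Yin, 2026). For directional tests, Zou et al. (2014) found a bias caused by estimating the location. These results concern particular statistics, and we know of no comparison of the entire distributions.

We give such a comparison whenever $\min(n,p)\to\infty$. Up to rotation and scale, the standardized matrix is within relative entropy $O(1/n+1/p)$ of an explicit quartic matrix model. It is also close in total variation to a cubic polynomial of the Gaussian matrix. The likelihood ratio, the limits of general Sobolev statistics, and a description of the whole spectrum of $R$ follow. The main step is an exact integration by parts formula for the standardized matrix. Its coefficients are the effective resistances of the electrical network with conductances $R_{jk}^2$, and these are nearly constant at every aspect ratio.

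Several ideas in the proof have precedents. Differentiating a constrained law by inverting the Gram matrix of the constraints is standard in Malliavin calculus and in free energy computations (Ciccotti et al., 2008). The link between connectedness of the network and regularity of the constraints is known in frame theory (Dykema and Strawn, 2006). Transport maps between matrix models were used by Bekerman et al. (2015).

Section 2 states the main results. Section 3 applies them to spherical symmetry and to correlation matrices, and Section 4 to the cosmic microwave background. Section 5 describes what remains open. Proofs are in Appendices A and B.

## 2 Main results

### 2.1 General setup

Let $X$ be an $n\times p$ matrix of independent standard normal variables, with $p\ge3$. Its rows are the observations. Let $Y$ be obtained by dividing each column of $X$ by its root-mean-square. The columns of $Y$ are independent and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Put
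$$
S:=\frac1nX^\top X,\qquad R:=\frac1nY^\top Y,\qquad \eta:=\frac1n+\frac1p,\qquad N:=n+p+1 .
$$
We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Weak convergence is denoted by $\rightsquigarrow$.

Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$ on $\mathbb S^{p-1}$. Its reproducing kernel is $h_k(u^\top v)$, where $h_k:=(1+2k/(p-2))C_k^{(p-2)/2}$ is a multiple of a Gegenbauer polynomial. For an $n\times p$ matrix $Z$, let $c_{ii'}(Z)$ be the cosine of the angle between rows $i$ and $i'$. The normalized Sobolev statistic of degree $k$ is
$$
T_k(Z):=\frac{\sqrt2}{n\sqrt{d_k}}\sum_{i<i'}h_k(c_{ii'}(Z)).
$$
In particular, the Bingham statistic is
$$
T_2(Z)=\sqrt{\frac{p+2}{p-1}}\;\frac1n\sum_{i<i'}\big(p\,c_{ii'}(Z)^2-1\big).
$$
A general normalized Sobolev statistic is $T_\omega:=\sum_{k\ge1}\omega_kT_k$, where the weights $\omega_k\ge0$ may depend on $(n,p)$ and $\sum_k\omega_k^2=1$. Its kernel is $\psi_\omega:=\sum_k\omega_kh_k/\sqrt{d_k}$. Theorem 2.1 of Ebner et al. (2025) states that $T_\omega(X)\rightsquigarrow\mathcal N(0,1)$ as $n,p\to\infty$, provided that
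$$
\mathrm E\big[\psi_\omega(c_{12}(X))^4\big]=O(1)\tag{1}
$$
and $\sum_k\omega_k^4/d_k\to0$. The latter condition always holds because $d_k\ge p$. They verify (1) for each fixed $T_k$.

Call a statistic $F$ *invariant* if $F(tZO)=F(Z)$ for all $t>0$ and $O\in\mathrm O(p)$. Sobolev statistics are invariant, and so is the spectrum of $Z^\top Z/|Z|^2$. Define the *integrated standardized sample*
$$
\tilde Y:=\rho\,YO,
$$
where $O$ is Haar distributed on $\mathrm O(p)$, $np\rho^2\sim\chi^2_{np}$, and $\rho>0$, $Y$, $O$ are independent. Then $F(\tilde Y)=F(Y)$ for every invariant $F$. Let $\mathrm P$ and $\mathrm Q$ be the laws of $X$ and $\tilde Y$.

### 2.2 Null behavior: standardized coordinates

Our first result identifies $\mathrm Q$ without passing to a limit. Define
$$
V(Z):=\frac{1}{2np}\Big\{\operatorname{tr}\big[(Z^\top Z)^2\big]-2N|Z|^2+npN\Big\},\qquad
\frac{\mathrm d\mathrm Q^*}{\mathrm d\mathrm P}:=\frac{e^{-V}}{\mathrm E[e^{-V(X)}]} .
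$$

**Theorem 2.1.** *There is an absolute constant $c$ such that, for all $n,p\ge c$:*

*(i) The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathrm Q\,\|\,\mathrm Q^*)\le c\eta$.*

*(ii) The total variation distance between $\mathrm Q$ and the law of*
$$
U(X):=aX\Big(I-\frac{S}{2p}\Big),\qquad a:=\Big(1-\frac{N}{2np}\Big)^{-1},
$$
*is at most $c\sqrt\eta$.*

In particular, $\mathrm Q$ has a density, although the law of $Y$ is singular. The limiting likelihood ratio depends only on the Bingham statistic.

**Theorem 2.2.** *Let $n,p\to\infty$ at arbitrary rates. Then*
$$
\log\frac{\mathrm d\mathrm Q}{\mathrm d\mathrm P}(X)=-T_2(X)-\frac12+o_{\mathrm P}(1).\tag{2}
$$
*The laws $\mathrm P$ and $\mathrm Q$ are mutually contiguous, and their total variation distance tends to $2\Phi(1/2)-1\approx0.383$.*

By Le Cam's third lemma, an invariant statistic keeps its null limit after standardization if it is asymptotically independent of $T_2$. This covers non-Gaussian limits as well. For Sobolev tests the conclusion is explicit.

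**Corollary 2.3.** *Let $n,p\to\infty$. If (1) holds and $\omega_2\to\Gamma$, then $T_\omega(Y)\rightsquigarrow\mathcal N(-\Gamma,1)$.*

Two cases are of direct interest.

- The statistics $T_k$ with $k\ne2$, including the Rayleigh statistic, remain asymptotically standard normal.
- The Bingham statistic tends to $\mathcal N(-1,1)$, even if $n/p\to\infty$. At nominal level $5\%$, the upper-tailed test has limiting size $0.4\%$ and the two-sided test has limiting size $17.0\%$.

The statistic $T_\omega(Y)+\omega_2$ is correctly calibrated in the limit.

**Remark 2.4.** Centering the columns projects them onto a fixed subspace of dimension $n-1$. With $n-1$ in place of $n$, Theorem 2.1 therefore compares centered and scaled data with data that are only centered. In particular, the results of Section 3.2 apply to Pearson's correlation matrix.

### 2.3 Null behavior: standardized blocks

Suppose now that the entries of $X$ belong to a possibly larger pool of independent standard normal variables. The pool is partitioned deterministically into blocks $b$ of sizes $m_b\ge5$. Each variable is divided by the root-mean-square of its block, which turns $X$ into a matrix $Y'$. Let $n_{bj}$ be the number of cells of column $j$ that lie in block $b$, and put
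$$
\beta_n:=\frac1{np}\sum_{b,j}\frac{n_{bj}}{m_b},\qquad
\theta_n:=\frac1{np}\sum_{b,j}\frac{n_{bj}^2}{m_b}\in[0,1].
$$
For a randomly chosen cell, $\beta_n$ is the mean inverse size of its block, and $\theta_n$ is the mean fraction of its block that lies in its own column.

**Theorem 2.5.** *Assume that $n\to\infty$, $n=O(p)$, and $\beta_n\to0$. Then, for each fixed $k\ge1$,*
$$
T_k(Y')=T_k(X)-\theta_n1_{\{k=2\}}+o_{\mathrm P}(1).
$$

Standardizing the columns gives $\theta_n=1$, the largest possible shift.

## 3 Applications

### 3.1 Spherical symmetry

The goodness-of-fit test of Ebner et al. (2025) combines a directional and a radial $p$-value, which requires their asymptotic independence. This independence survives standardization of the coordinates.

**Corollary 3.1.** *Let $r$ be the vector of squared row norms of $Y$, divided by $np$, and let $C:=(c_{ii'}(Y))$. As $n,p\to\infty$, the total variation distance between the law of $(r,C)$ and the product of $\mathrm{Dirichlet}(p/2,\ldots,p/2)$ with the law of $C$ tends to zero.*

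Thus the squared radii behave as independent $\chi^2_p$ variables conditioned to have sum $np$. The radial test should be calibrated with this law, and the directional test with Corollary 2.3.

### 3.2 Sample correlation matrices

Write $\lambda(A)=(\lambda_1(A),\ldots,\lambda_p(A))$ for the eigenvalues of a symmetric matrix in decreasing order, and let
$$
\varphi(x):=x\Big(1-\frac{x}{2p}\Big)^2 .
$$

**Corollary 3.2.** *(i) For $n,p\ge c$, the total variation distance between the laws of*
$$
\lambda(R)\qquad\text{and}\qquad\lambda\Big(\frac{p\,\varphi(S)}{\operatorname{tr}\varphi(S)}\Big)
$$
*is at most $c\sqrt\eta$.*

*(ii) As $n,p\to\infty$, the laws of $\lambda(R)$ and $\lambda(pS/\operatorname{tr}S)$ are mutually contiguous, and their total variation distance tends to $2\Phi(1/2)-1$.*

*(iii) As $n,p\to\infty$ at arbitrary rates,*
$$
\frac{n\lambda_1(R)-(\sqrt n+\sqrt p)^2}{(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}}\rightsquigarrow\mathrm{TW}_1,\tag{3}
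$$
*where $\mathrm{TW}_1$ is the Tracy–Widom law of order one.*

Part (*i*) gives a coupling under which, with probability tending to one, all the eigenvalues of the two matrices coincide exactly. It reduces the limit law of any function of the spectrum of $R$ to a question about a Wishart matrix. For Gaussian data, part (*iii*) removes the proportional growth assumed by Bao et al. (2012) and Pillai and Yin (2012).

## 4 The cosmic microwave background

Ebner et al. (2025, Section 5) take $n=100$ and $p=n+1$. Their blocks are the harmonic degrees $\ell=2,\ldots,n$, of sizes $2\ell+1$, and the matrix holds the first $np$ standardized coefficients. Along this design $\beta_n\le1/p$, so Theorem 2.5 applies. The shift depends on how the matrix is filled.

**Proposition 4.1.** *In this design, as $n\to\infty$, $\theta_n\to0$ if the matrix is filled by rows, and*
$$
\theta_n\to\frac{25}{36}-\frac{\log2}{6}\approx0.579
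$$
*if it is filled by columns.*

The smallest $p$-value in their Table 5 is $0.078$. It belongs to the two-sided Bingham test and corresponds to $T_2\approx-1.76$, so it has the degree and the sign singled out by Theorem 2.5. Their text does not state the filling order. If the matrix was filled by columns, the limiting correction changes the statistic to about $-1.18$ and the $p$-value to about $0.24$. This would reinforce their conclusion that the map is compatible with Gaussianity.

## 5 Discussion

For standardized coordinates, Theorems 2.1 and 2.2 settle the null behavior of invariant tests at all growth rates. We do not claim that the rates in Theorem 2.1 are optimal.

The result for general blocks is less complete, since it covers finitely many degrees and assumes $n=O(p)$. We expect the corresponding likelihood ratio of the angles to involve a Bingham statistic with weights on the pairs of rows, but we have not proved this.

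## Appendix A: Main proofs

We write $\xi\prec t$ if, for each $q\ge1$, there is a constant $c_q$ such that $\|\xi\|_q\le c_qt$ whenever $n,p\ge c_q$. By Hölder's inequality, such bounds can be multiplied. Throughout, $n$ and $p$ are large.

The entrywise product is denoted by $\circ$, and $[A,A']:=AA'-A'A$. The vector $\operatorname{dg}(A)$ is the diagonal of $A$, and $\operatorname{Dg}(x)$ is the diagonal matrix with diagonal $x$. For symmetric $M$, the graph Laplacian $\mathcal L(M):=\operatorname{Dg}(M\mathbf 1)-M$ satisfies
$$
x^\top\mathcal L(M)x'=\frac12\sum_{k,l}M_{kl}(x_k-x_l)(x'_k-x'_l).\tag{4}
$$
With $+$ denoting the Moore–Penrose inverse, put
$$
\gamma:=p/n,\qquad B:=R-I,\qquad G:=\mathcal L(R\circ R)^+,\qquad \Omega_{kl}:=G_{kk}+G_{ll}-2G_{kl}.
$$
The network with conductances $R_{kl}^2$ is almost surely connected, and $\Omega_{kl}$ is its effective resistance between $k$ and $l$.

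### Proof of Theorem 2.1

The first three steps prove (*i*), and the fourth proves (*ii*).

*Integration by parts.*

Let $\Psi$ be a smooth vector field on $\mathbb R^{n\times p}\setminus\{0\}$ such that $\Psi(ZO)=\Psi(Z)O$ for $O\in\mathrm O(p)$ and $\langle\Psi(Z),Z\rangle=0$. We claim that
$$
\mathrm E[\operatorname{div}\Psi(Y)]=\mathrm E\langle\Xi,\Psi(Y)\rangle,\tag{5}
$$
where
$$
\Xi:=\frac1nY\{W+\operatorname{Dg}(Gw)\},\qquad W:=B\circ\Omega,\qquad w:=2\operatorname{dg}(B[W,B]).
$$
To prove this, we add to $\Psi$ an infinitesimal rotation that restores the column norms.

For a generic matrix $Z$, put
$$
\Sigma:=\frac1nZ^\top Z,\qquad H:=\frac1{2n}(Z^\top\Psi+\Psi^\top Z),\qquad g:=\operatorname{dg}(H).
$$
Extend $G$ by $G:=\mathcal L(\Sigma\circ\Sigma)^+$. It is smooth on the open set where the network is connected, because the kernel of the Laplacian is then spanned by $\mathbf 1$. The derivative of $\Sigma$ along $\Psi$ is $2H$, and $\mathbf 1^\top g=0$.

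For antisymmetric $A$, let $\partial_A$ be the derivative in the direction $ZA$. Then $\partial_A\Sigma=[\Sigma,A]$, and the equivariance of $\Psi$ gives $\partial_AH=[H,A]$. For $v\in\mathbb R^p$, let $A(v)$ be the antisymmetric matrix with entries $(v_k-v_l)\Sigma_{kl}$. Direct multiplication gives, for symmetric $M$,
$$
\operatorname{dg}[M,A(v)]=-2\mathcal L(M\circ\Sigma)v,\qquad
[\Sigma,A(v)]_{kl}=\sum_j\Sigma_{kj}\Sigma_{jl}(2v_j-v_k-v_l).\tag{6}
$$

Set $x:=Gg$. By (6), the derivative of $\operatorname{dg}(\Sigma)$ along $\Psi+ZA(x)$ is $2g-2\mathcal L(\Sigma\circ\Sigma)Gg=0$. This field thus preserves all column norms. On the product of spheres that carries $Y$, its Euclidean divergence equals its intrinsic divergence, so
$$
\mathrm E\big[\operatorname{div}\{\Psi+ZA(x)\}(Y)\big]=0.\tag{7}
$$
To justify (7) near disconnected networks, multiply the field by $\chi(\operatorname{tr}G/t)$, where $\chi$ is smooth, compactly supported, and equal to one near zero. For fixed $n$, $p$, and $\Psi$, the field is $O(1+\|G\|)$ on the product of spheres. Its divergence and the gradient of $\operatorname{tr}G$ are $O(1+\|G\|^2)$. Since $\mathrm E\|G\|^3<\infty$ by Lemma B.2, we may let $t\to\infty$.

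With $e_j$ the canonical vectors,
$$
\operatorname{div}\{ZA(x)\}=\sum_jx_j\operatorname{div}\{ZA(e_j)\}+\sum_j\partial_{A(e_j)}x_j.\tag{8}
$$
Let $E_{kl}:=e_ke_l^\top-e_le_k^\top$. The field $ZE_{kl}$ is divergence free, and $\partial_{E_{kl}}\Sigma_{kl}=\Sigma_{kk}-\Sigma_{ll}$. Hence, for constant $v$,
$$
\operatorname{div}\{ZA(v)\}=\sum_{k<l}(v_k-v_l)(\Sigma_{kk}-\Sigma_{ll}).
$$
This vanishes at $Z=Y$, where $\Sigma=R$ has unit diagonal. The first sum in (8) is therefore zero there.

For the second sum, use $\partial x=G\{\partial g-2\mathcal L(\Sigma\circ\partial\Sigma)x\}$. By (4) and (6), the terms containing $\partial g$ contribute, at $Z=Y$,
$$
-2\operatorname{tr}\{G\mathcal L(H\circ R)\}=-\sum_{k,l}H_{kl}R_{kl}\Omega_{kl}=-\langle H,W\rangle .
$$
By (4) and the linearity of $A(\cdot)$, the other terms contribute
$$
-\sum_{k\ne l}R_{kl}(x_k-x_l)\,[R,A(v^{kl})]_{kl},\qquad v^{kl}:=G(e_k-e_l).
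$$
We have $2v^{kl}_j-v^{kl}_k-v^{kl}_l=\Omega_{jl}-\Omega_{jk}$. In the second identity of (6), the terms $j=k$ and $j=l$ cancel because $R_{kk}=R_{ll}$. The last display therefore equals
$$
-\sum_{j,k,l}B_{jk}B_{kl}B_{lj}(x_k-x_l)(\Omega_{jl}-\Omega_{jk})
=-2\sum_kx_k(BWB-B^2W)_{kk}=-g^\top Gw .
$$
So (8) equals $-\langle H,W+\operatorname{Dg}(Gw)\rangle=-\langle\Xi,\Psi\rangle$ at $Y$, and (7) gives (5).

*Size of the remainder.*

Put $\Pi:=I-\mathbf 1\mathbf 1^\top/p$, $\mathcal E:=\gamma G-\Pi$, and $\delta:=\max_k(B^2)_{kk}$. Then $W=2B/\gamma+W'$, where
$$
W'_{kl}=\gamma^{-1}B_{kl}(\mathcal E_{kk}+\mathcal E_{ll}-2\mathcal E_{kl}).
$$
Each row of $B$ has norm at most $\sqrt\delta$, and $[W,B]=[W',B]$. Lemma B.2 now gives
$$
|W'|\le4\gamma^{-1}\sqrt\delta\,|\mathcal E|\prec\gamma^{-1/2},\qquad
|w|\le4\sqrt\delta\,\|B\|\,|W'|\prec\sqrt\gamma+\gamma .
$$
Consequently,
$$
\Big|\Xi-\frac2pYB\Big|\le\frac{\|R\|^{1/2}|W'|+\|G\|\,|w|}{\sqrt n}
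\prec\frac{\gamma^{-1/2}+1}{\sqrt n}\le\sqrt{2\eta}.\tag{9}
$$

*Entropy bound.*

Note that
$$
\nabla V(Z)=\frac2{np}Z(Z^\top Z-NI).\tag{10}
$$
For a smooth compactly supported field $\Psi$, let
$$
\mathcal D(\Psi):=\int\{\operatorname{div}\Psi(Z)-\langle Z+\nabla V(Z),\Psi(Z)\rangle\}\,\mathrm Q(\mathrm dZ).
$$
By Lemma B.3, the Hessian of $|Z|^2/2+V(Z)$ is at least $I/2$. In view of Theorem B.1, it suffices to show that
$$
|\mathcal D(\Psi)|\le c\sqrt\eta\,\|\Psi\|_{L^2(\mathrm Q)}.\tag{11}
$$

Replacing $\Psi$ by $\int\Psi(ZO)O^\top\mathrm dO$ leaves $\mathcal D(\Psi)$ unchanged and does not increase the norm. We may thus assume that $\Psi$ is equivariant and integrate with respect to the law of $\rho Y$.

Write $\Psi=\Psi^\perp+\alpha(Z)Z$, where $\perp$ denotes projection orthogonally to $Z$. The norm of $\rho Y$ is a $\chi_{np}$ variable independent of its direction. Integration by parts in this variable shows that $\operatorname{div}(\alpha Z)-\alpha|Z|^2$ has mean zero. Conditionally on $\rho$, apply (5) to the field $Z\mapsto\rho^{-1}\Psi^\perp(\rho Z)$. This yields
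$$
\mathcal D(\Psi)=\mathrm E\big\langle\rho^{-1}\Xi^\perp-\nabla V(\rho Y),\Psi(\rho Y)\big\rangle .
$$

By (10), the component of $\rho^{-1}\Xi^\perp-\nabla V(\rho Y)$ orthogonal to $Y$ is
$$
\rho^{-1}\Big(\Xi-\frac2pYB\Big)^\perp+(\rho^{-1}-\rho^3)\frac2p(YB)^\perp .
$$
The first term has norm $\prec\sqrt\eta$ by (9). The second has norm $\prec\eta$, since $\rho^{-1}-\rho^3\prec(np)^{-1/2}$ and $|YB|\le\sqrt{np}\,\|B\|$. The component along $Y$ has length
$$
\frac{2\rho}{\sqrt{np}}\Big|\rho^2\,\frac np\operatorname{tr}(R^2)-N\Big| .
$$
The variables $nR_{kl}^2$, $k<l$, are pairwise independent, with mean one and variance at most two. So $(n/p)\operatorname{tr}(R^2)$ has mean $N-2$ and variance at most four, and the last display has $L^2$ norm $O(\eta)$. The Cauchy–Schwarz inequality gives (11), and (*i*) follows.

*Transport.*

By (10), $U(Z)=Z-(a/4)\nabla V(Z)$, and $a=1+O(\eta)$. The open convex set $\mathcal G:=\{Z:\|Z\|^2<8(n+p)\}$ satisfies $\mathrm P(\mathcal G^c)=O(\eta)$ by (14). Moreover, $U(\mathcal G)\subset2\mathcal G$, and $\|\nabla^2V\|=O(\eta)$ on $2\mathcal G$ by Lemma B.3. Thus $U$ is a diffeomorphism of $\mathcal G$ onto its image.

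The pullback by $U$ of the measure $e^{-V}\mathrm P$ has density $e^J$ with respect to $\mathrm P$ on $\mathcal G$, where
$$
J=-V(U(Z))+\frac a4\langle Z,\nabla V\rangle-\frac{a^2}{32}|\nabla V|^2+\log\det\Big(I-\frac a4\nabla^2V\Big).
$$
Taylor's formula gives, uniformly on $\mathcal G$,
$$
\begin{aligned}
V(U(Z))&=V-\frac a4|\nabla V|^2(1+O(\eta)),\\
\log\det\Big(I-\frac a4\nabla^2V\Big)&=-\frac a4\Delta V-\frac{a^2}{32}|\nabla^2V|^2(1+O(\eta)).
\end{aligned}
$$
Since $\langle Z,\nabla V\rangle-\Delta V=4V$ by Lemma B.3,
$$
J=\frac7{32}|\nabla V|^2-\frac1{32}|\nabla^2V|^2+O(\eta)\big(|V|+|\nabla V|^2+|\nabla^2V|^2\big).
$$
The same lemma shows that $\mathrm E[1_{\mathcal G}|J-1/2|]=O(\eta)$ and that $J_0:=\log\mathrm E[e^{-V}]=1/2+O(\eta)$. The mass common to $\mathrm Q^*$ and the law of $U(X)$ is therefore at least
$$
\mathrm E\big[1_{\mathcal G}\min(1,e^{J-J_0})\big]\ge\mathrm P(\mathcal G)-\mathrm E\big[1_{\mathcal G}|J-J_0|\big]=1-O(\eta).
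$$
Part (*i*) and Pinsker's inequality complete the proof of (*ii*). ∎

### Proof of Theorem 2.2

Let $L:=(\mathrm d\mathrm Q/\mathrm d\mathrm P)(X)$. Theorem 2.1(*i*), Pinsker's inequality, and Lemma B.3 give $\mathrm E|L-e^{-V(X)-1/2}|\to0$.

If $x_i$ are the rows of $X$, then $V(X)$ is the sum of $(np)^{-1}\sum_{i<i'}|x_i|^2|x_{i'}|^2c_{ii'}^2$ and a function of the row norms. The norms are independent of the cosines, and $\mathrm E[V(X)]=0$. Hence
$$
\mathrm E\big[V(X)\mid(c_{ii'})\big]=\frac1n\sum_{i<i'}(pc_{ii'}^2-1)=\sqrt{\frac{p-1}{p+2}}\,T_2(X).
$$
Both $\mathrm E[V(X)^2]$ and $\mathrm E[T_2(X)^2]=(n-1)/n$ tend to one. It follows that $V(X)-T_2(X)\to0$ in $L^2$, which proves (2).

Since $T_2(X)\rightsquigarrow\mathcal N(0,1)$, Le Cam's first lemma gives mutual contiguity (van der Vaart, 1998, Chapter 6). The total variation distance is $\mathrm E[(1-L)_+]$, and it tends to $2\Phi(1/2)-1$. ∎

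### Proof of Corollary 2.3

For $s,t>0$, the statistic $sT_\omega+tT_2$ is a multiple of a normalized Sobolev statistic, which satisfies (1) by Minkowski's inequality. At $X$, it therefore converges to $\mathcal N(0,s^2+2st\Gamma+t^2)$. These limits determine all mixed moments of any subsequential limit of $(T_\omega(X),T_2(X))$. So the pair is asymptotically normal with correlation $\Gamma$. Now apply (2), Le Cam's third lemma, and $T_\omega(Y)=T_\omega(\tilde Y)$. ∎

### Proof of Theorem 2.5

In this proof we write $Y$ for $Y'$, and $Z$ stands for either $X$ or $Y$. The polynomial $h_k(t/\sqrt p)/\sqrt{d_k}$ is the $k$th orthonormal polynomial of the law of $\sqrt p\,c_{12}(X)$, whose moments converge to the normal ones. Its coefficients thus converge to those of $\mathrm{He}_k/\sqrt{k!}$, where $\mathrm{He}_k$ is the monic Hermite polynomial. It suffices to prove, for each fixed $k\ge1$, that
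$$
\frac1n\sum_{i<i'}\big\{\mathrm{He}_k(\sqrt p\,c_{ii'}(Y))-\mathrm{He}_k(\sqrt p\,c_{ii'}(X))\big\}=-\theta_n1_{\{k=2\}}+o_{\mathrm P}(1).\tag{12}
$$

*Estimates for a pair of rows.*

Let $m_{ij}$ be the size of the block of cell $(i,j)$. Put
$$
\bar\beta_i:=\frac1p\sum_j\frac1{m_{ij}},\qquad
\kappa_{ii'}:=\frac1p\sum_j\frac{1_{\{(i,j),\,(i',j)\text{ share a block}\}}}{m_{ij}},\qquad
\varepsilon_{ii'}^2:=\bar\beta_i+\bar\beta_{i'}+\frac1p .
$$
Since $\sum_{i'}\kappa_{ii'}\le1$ and $\kappa_{ii'}\le\bar\beta_i$,
$$
\frac1n\sum_{i<i'}\kappa_{ii'}\le1,\qquad\frac1n\sum_{i<i'}\kappa_{ii'}^2\le\beta_n,\qquad\frac1{n^2}\sum_{i<i'}\varepsilon_{ii'}^2\le\beta_n+\frac1p.\tag{13}
$$
We omit the indices $ii'$ when the pair is fixed.

In block $b$ we have $X_{ij}=r_bY_{ij}/\sqrt{m_b}$, where the $r_b\sim\chi_{m_b}$ are independent of each other and of $Y$. Hence $Y_{ij}\prec1$ and $X_{ij}-Y_{ij}\prec m_{ij}^{-1/2}$. Define
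$$
\xi_{ij}:=Z_{ij}^2-1,\qquad\bar\xi_i:=\frac1p\sum_j\xi_{ij},\qquad f:=\frac1p\sum_j\xi_{ij}\xi_{i'j},
$$
with a superscript to indicate $Z$ when needed. We have $\bar\xi_i^Y=\mathrm E[\bar\xi_i^X\mid Y]$, so $\bar\xi_i\prec p^{-1/2}$ for both matrices. As $n=O(p)$, it follows that $\max_i|\bar\xi_i|=o_{\mathrm P}(1)$. Let $\mathcal A$ be the event that this maximum is at most $1/2$ for both matrices.

Since $\mathrm E[r_b^4]/m_b^2=1+2/m_b$, we have $\mathrm E[f^X\mid Y]-f^Y\prec\kappa$. In particular, $f\prec\kappa+p^{-1/2}$ for both matrices. For fixed $Y$,
$$
\frac{\partial f^X}{\partial r_b}=\frac2{pr_b}\Big\{\sum_{j:(i,j)\in b}X_{ij}^2\xi^X_{i'j}+\sum_{j:(i',j)\in b}X_{i'j}^2\xi^X_{ij}\Big\}.
$$
Each sum has independent centered terms, and $\mathrm E[r_b^{-4}]\le9/m_b^2$ because $m_b\ge5$. The $\chi$ laws satisfy the Poincaré inequality with constant one. With the Cauchy–Schwarz inequality, this gives $\mathrm E[\operatorname{Var}(f^X\mid Y)]=O(\varepsilon^2/p)$. Therefore
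$$
\|f^Y-f^X\|_2=O(\kappa+\varepsilon p^{-1/2}).
$$

Now write $\sqrt p\,c_{ii'}(Z)=\sum_ju_j$, and define
$$
u_j:=\frac{Z_{ij}Z_{i'j}}{\sqrt{p(1+\bar\xi_i)(1+\bar\xi_{i'})}},\qquad
\sigma_l:=\sum_ju_j^l,\qquad
D:=\sigma_2-1=\frac{f-\bar\xi_i\bar\xi_{i'}}{(1+\bar\xi_i)(1+\bar\xi_{i'})}.
$$
After multiplication by $1_{\mathcal A}$, the preceding bounds give
$$
|u^Y-u^X|\prec\varepsilon,\qquad\sigma_{2l}\prec p^{1-l},\qquad\sigma_4^Y-\sigma_4^X\prec\varepsilon/p,
$$
$$
D\prec\kappa+p^{-1/2},\qquad\|D^Y-D^X\|_2=O(\kappa+\varepsilon p^{-1/2}).
$$

*Averaging over signs.*

Condition on the absolute values of all variables in the pool, which determine $\mathcal A$. The signs are independent, symmetric, and common to $X$ and $Y$. The summands in (12) are then pairwise independent. By Khintchine's inequality, each has conditional variance at most a constant times $|u^Y-u^X|^2(1+\sigma_2^X+\sigma_2^Y)^k$. By (13), the left side of (12) differs from its conditional mean by $o_{\mathrm P}(1)$.

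The conditional mean of $\mathrm{He}_k(\sum_ju_j)$ is $k!$ times the coefficient of $z^k$ in
$$
e^{-z^2/2}\prod_j\cosh(zu_j)=\exp\Big(\frac{Dz^2}2-\frac{\sigma_4z^4}{12}+\frac{\sigma_6z^6}{45}-\cdots\Big).
$$
It vanishes for odd $k$. For even $k\ge6$, it is $\prec(\kappa+p^{-1/2})^{k/2}=O(\kappa^2+p^{-3/2})$ on $\mathcal A$. For $k=4$ it equals $3D^2-2\sigma_4$, and the difference between its two values has $L^1$ norm $O(\kappa^2+\kappa p^{-1/2}+\varepsilon/p)$ on $\mathcal A$. Summing by means of (13) and $n=O(p)$ proves (12) for $k\ne2$.

*Degree two.*

Here the conditional mean is $D$. With $\xi_i\in\mathbb R^p$ the $i$th row of $\xi$ and $g_i:=\Pi\xi_i/(1+\bar\xi_i)$,
$$
\frac1n\sum_{i<i'}D_{ii'}=\frac1{2np}\Big\{\Big|\sum_ig_i\Big|^2-\sum_i|g_i|^2\Big\}.
$$
We have $\mathrm E|\xi^Y-\xi^X|^2=O(np\beta_n)$ and $|\xi^X|^2/(np)\to2$ in probability. Thus $\sum_i|g_i|^2/(2np)\to1$ in probability for both matrices.

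Next, $\mathrm E\|\xi^X\|^4\le\mathrm E|\xi^X(\xi^X)^\top|^2=O(np^2+n^2p)$, so $\|\xi\|=o_{\mathrm P}(\sqrt{np})$ for both matrices. Also $\sum_i\bar\xi_i^2=O_{\mathrm P}(1)$. Writing $v:=\sum_i\xi_i$, we obtain $|\sum_ig_i-\Pi v|=o_{\mathrm P}(\sqrt{np})$.

Within a block of size $m$, the $\xi^Y_{ij}$ have variance $2(m-1)/(m+2)$ and covariance $-2/(m+2)$. It follows that $\mathrm E|v-\Pi v|^2\le2n$ and
$$
\frac{\mathrm E|v^Y|^2}{2np}=\frac1{np}\sum_{b,j}\frac{n_{bj}(m_b-n_{bj})}{m_b+2}=1-\theta_n+O(\beta_n),\qquad\frac{\mathrm E|v^X|^2}{2np}=1 .
$$
The uniform law on a product of spheres of radii $\sqrt{m_b}$ in $\mathbb R^{m_b}$ has Poincaré constant at most two, as does the normal law. Hence
$$
\operatorname{Var}(|v|)\le8\,\mathrm E\Big[\max_j\sum_iZ_{ij}^2\Big]\le8n\sqrt{3p}=o(np).
$$
So $n^{-1}\sum_{i<i'}D_{ii'}$ is $-\theta_n+o_{\mathrm P}(1)$ for $Y$ and $o_{\mathrm P}(1)$ for $X$. This proves (12) for $k=2$. ∎

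### Proof of Corollary 3.1

Both $C(Z):=(c_{ii'}(Z))$ and the vector $r(Z)$ of squared row norms divided by $|Z|^2$ are invariant. By contiguity, the likelihood ratios $L$ are uniformly integrable. By (2), they differ from functions of $C(X)$ by $o_{\mathrm P}(1)$. Truncating these functions shows that $\mathrm E\big|L-\mathrm E[L\mid C(X)]\big|\to0$.

Under $\mathrm P$, the vector $r$ is Dirichlet and independent of $C$. Reweighting $\mathrm P$ by $\mathrm E[L\mid C]$ preserves both properties and gives $C$ its law under $\mathrm Q$. ∎

### Proof of Corollary 3.2

Apply the map $Z\mapsto\lambda(pZ^\top Z/|Z|^2)$ in Theorem 2.1(*ii*) to obtain (*i*).

Both $\mathrm P$ and $\mathrm Q$ are invariant under left and right orthogonal transformations. Under both, $|Z|$ is a $\chi_{np}$ variable independent of $Z/|Z|$. The map above is therefore sufficient for $\{\mathrm P,\mathrm Q\}$, and (*ii*) follows from Theorem 2.2.

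For (*iii*), use a coupling that attains the distance in (*i*). By (14), the nonzero eigenvalues of $S$ are $o_{\mathrm P}(p)$ and lie in an interval of length $O_{\mathrm P}(\sqrt{p/n})$. So, with probability tending to one, $\varphi$ preserves their order. The ratio of any two of the factors $(1-\lambda_j(S)/(2p))^2$, $j\le\min(n,p)$, is $1+O_{\mathrm P}((np)^{-1/2})$ uniformly. The same is true of $\operatorname{tr}(S)/p$. Under the coupling, then,
$$
\lambda_1(R)/\lambda_1(S)=1+O_{\mathrm P}((np)^{-1/2}).
$$
The ratio of the scale to the center in (3) has order $(np)^{-1/2}\min(n,p)^{1/3}$, which is larger.

It remains to recall that (3) holds with $S$ in place of $R$. This is due to Johnstone (2001) when $p/n$ has a positive finite limit, and to El Karoui (2003) when it tends to zero or infinity. Their use of $n-1$ for $n$ in the constants does not affect the limit. Passing to subsequences covers arbitrary rates. ∎

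### Proof of Proposition 4.1

With row filling, $n_{bj}\le2$, so $\theta_n\le2\beta_n\to0$.

For column filling, let $q(x,y)$ be the probability that two independent uniform points of $[y,y+x]$ have the same integer part. Degree $\ell$ is preceded by $\ell^2-4$ coefficients, so
$$
\theta_n=\sum_{\ell=2}^n\frac{2\ell+1}{np}\,q\Big(\frac{2\ell+1}n,\frac{\ell^2-4}n\Big)+O(1/n).
$$
By Weyl's bound for quadratic exponential sums, the pairs $(\ell/n,\ \ell^2/n\bmod1)$ equidistribute in $[0,1]^2$. The function $q$ is continuous for $x>0$ and has period one in $y$. Its average over $y$ is $1-x/3$ for $x\le1$ and $1/x-1/(3x^2)$ for $x\ge1$. Hence
$$
\theta_n\to\int_0^1\frac x2\Big(1-\frac x3\Big)\mathrm dx+\int_1^2\Big(\frac12-\frac1{6x}\Big)\mathrm dx=\frac{25}{36}-\frac{\log2}6 .
$$
∎

## Appendix B: Required results

By Davidson and Szarek (2001, Theorem II.13), the $\min(n,p)$ singular values $s_j$ of $X$ satisfy, for $t\ge0$,
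$$
\Pr\Big[\max_j\big|s_j-\sqrt{\max(n,p)}\big|>\sqrt{\min(n,p)}+t\Big]\le2e^{-t^2/2}.\tag{14}
$$

**Theorem B.1** (Bakry–Émery; see Bakry et al., 2014, Section 5.7). *Let $\mu$ be a probability measure on a Euclidean space with density $e^{-F}$, where $F$ is smooth and $\nabla^2F\succeq I/2$. Suppose that a probability measure $\nu$ satisfies*
$$
\Big|\int(\operatorname{div}\Psi-\langle\nabla F,\Psi\rangle)\,\mathrm d\nu\Big|\le\epsilon\|\Psi\|_{L^2(\nu)}
$$
*for all smooth compactly supported fields $\Psi$. Then $\mathrm{KL}(\nu\,\|\,\mu)\le\epsilon^2$.*

This is the logarithmic Sobolev inequality with the Fisher information written in dual form. Indeed, by the Riesz theorem, the hypothesis says that $\nu$ has a weakly differentiable density $f$ with respect to $\mu$ and that $\int|\nabla f|^2/f\,\mathrm d\mu\le\epsilon^2$.

**Lemma B.2.** *In the notation of the proof of Theorem 2.1,*
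$$
\|B\|\prec\sqrt\gamma+\gamma,\qquad\delta\prec\gamma,\qquad\|G\|\prec\gamma^{-1},\qquad|\mathcal E|\prec1 .
$$

*Proof.* The column norms of $X$ are independent of each other and of $Y$. Hence $\mathrm E[S-I\mid Y]=n^{-1}(\mathrm E\chi_n)^2B$, and $n^{-1}(\mathrm E\chi_n)^2\ge2/\pi$. Jensen's inequality and (14) give the first bound.

Let $\zeta_{jk}:=nR_{jk}^2-1$ for $j\ne k$, let $\zeta_{jj}:=0$, and put $\Theta:=\zeta/p$. Then
$$
\mathcal L(R\circ R)=\gamma\{\Pi+\mathcal L(\Theta)\}.\tag{15}
$$
We have $\zeta_{jk}\prec1$. Given column $j$ of $Y$, the $\zeta_{jk}$ are independent and centered. So $(\Theta\mathbf 1)_j\prec p^{-1/2}$ and $|\mathcal L(\Theta)|\prec1$. The diagonal entries of (15) are the $(B^2)_{kk}$, which proves the second bound. Also $\mathcal E=-\gamma G\mathcal L(\Theta)$, so the fourth bound will follow from the third.

Given columns $j\ne k$, the variables $\zeta_{jl}\zeta_{lk}$, $l\notin\{j,k\}$, are independent, with mean
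$$
\frac{n(1+2R_{jk}^2)}{n+2}-1=\frac{2\zeta_{jk}}{n+2}.
$$
Therefore $\Theta^2=\tau\Theta+K$, where $\tau:=2(p-2)/(p(n+2))$, $K_{jk}\prec p^{-3/2}$ for $j\ne k$, and $K_{jj}\prec p^{-1}$. It follows that $|K|\prec p^{-1/2}$ and $\|\Theta\|\le\tau+|K|^{1/2}$. For $n\ge14$ we have $\tau\le1/8$. By Markov's inequality,
$$
\|\mathcal L(\Theta)\|\le\max_j|(\Theta\mathbf 1)_j|+\|\Theta\|\le\frac12
$$
outside an event of probability $O(p^{-s})$, for every fixed $s$ and uniformly in $n$. Outside that event, $\gamma\|G\|\le2$ by (15).

On the exceptional event a crude bound suffices. An effective resistance is at most the resistance of any connecting path, so $\Omega_{12}\le\min_{l\ge3}(R_{1l}^{-2}+R_{2l}^{-2})$. Given the first two columns, these $p-2$ path resistances are independent. The density of $\sqrt nR_{1l}$ is at most $1/2$, and hence
$$
\Pr[\Omega_{12}>nt]\le(8/t)^{(p-2)/2}.
$$
Thus $\Omega_{kl}\prec n$, and
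$$
\gamma\|G\|\le\gamma\operatorname{tr}G=\frac{\gamma}{2p}\sum_{k,l}\Omega_{kl}\prec p^2 .
$$
The Cauchy–Schwarz inequality on the exceptional event proves the third bound. ∎

**Lemma B.3.** *Let $\mathsf A:=\Delta-\langle Z,\nabla\rangle$. Then $\mathsf AV=-4V$ and*
$$
-\frac{2N}{np}\,I\preceq\nabla^2V(Z)\preceq\frac{6\|Z\|^2}{np}\,I .
$$
*Moreover, under $\mathrm P$ and for large $n$ and $p$, we have $\mathrm E[V]=0$, $\mathrm E[V^2]=1+O(\eta)$, and*
$$
\big\||\nabla V|^2-4\big\|_2+\big\||\nabla^2V|^2-12\big\|_2+\big|\mathrm E[e^{-V}]-e^{1/2}\big|=O(\eta).
$$

*Proof.* The identity $\mathsf AV=-4V$ follows from $\Delta\operatorname{tr}[(Z^\top Z)^2]=4N|Z|^2$. The second derivative of $\operatorname{tr}[(Z^\top Z)^2]$ in a direction $M$ is $2|Z^\top M+M^\top Z|^2+4|ZM^\top|^2$. It lies between $0$ and $12\|Z\|^2|M|^2$, which gives the Hessian bounds.

The expected traces of the first three powers of $X^\top X$ are $np$, $npN$, and $np(N^2+np+n+p+3)$. With (10) and integration by parts, they give $\mathrm E[V]=0$ and
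$$
4\mathrm E[V^2]=\mathrm E|\nabla V|^2=\frac{4(np+n+p+3)}{np}.
$$
Moments of Gaussian polynomials of bounded degree are equivalent, so $|\nabla V|\prec1$. Also $\|\nabla^2V\|\prec\eta$ by (14). The Gaussian Poincaré inequality yields $\operatorname{Var}(|\nabla V|^2)=O(\eta^2)$.

Since $\mathsf A\nabla V=-3\nabla V$,
$$
|\nabla^2V|^2=3|\nabla V|^2+\tfrac12\mathsf A\big(|\nabla V|^2-4\big).
$$
On polynomials of degree at most six, $\mathsf A$ has $L^2$ operator norm at most six. This proves the estimate for $|\nabla^2V|^2$.

Maurey's (1991) inequality states that $\mathrm E[e^{\hat F(X)}]\,\mathrm E[e^{-F(X)}]\le1$, where $\hat F(Z):=\inf_M\{F(Z+M)+|M|^2/4\}$. For $F=2V$ we have $\nabla^2F\succeq-I/4$, and hence $\hat F\ge F-2|\nabla F|^2$. Jensen's inequality gives $\mathrm E[e^{-2V}]\le\exp(8\mathrm E|\nabla V|^2)=O(1)$.

Finally, let $\phi(t):=\mathrm E[e^{-tV}]$. Integration by parts, as in the Malliavin–Stein method (Nourdin and Peccati, 2012), gives, uniformly in $t\in[0,1]$,
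$$
\phi'(t)=\frac t4\,\mathrm E\big[|\nabla V|^2e^{-tV}\big]=t\phi(t)+O(\eta).
$$
As $\phi(0)=1$, it follows that $\phi(1)=e^{1/2}+O(\eta)$. ∎
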